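\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ce}{\mathrm{CE}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bins}{\mathcal{B}}

\title{A Short Proof of the Scaling-Binning Calibration Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decisions based on predicted probabilities are only as good as the calibration of those probabilities. The scaling-binning calibrator of Kumar, Liang and Ma fits a parametric function and then averages it within $B$ bins. Their main theorem says that $O(B\log B+\log B/\epsilon^2)$ samples bring its squared calibration error within $\epsilon^2$ of twice the best in the parametric family. The proof combines three concentration arguments for the bins with the asymptotic normality of M-estimators. We give a short proof that needs none of these. One variance calculation bounds the cost of binning for every choice of bins, a count of runs rules out empty bins, and a rounding argument handles the parametric fit. Under the same assumptions, the proof gives the slightly better sample size $O(B\log B+1/\epsilon^2)$.
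\end{abstract}

\section{Introduction}

If a forecaster announces a 30\% chance of rain on many days, it should rain on about 30\% of them. Models that fail this test can be recalibrated on held-out data. Scaling methods~\cite{platt} need few samples, but their continuous outputs make the remaining error hard to measure. Histogram binning~\cite{zadrozny} has only $B$ outputs, but needs on the order of $B/\epsilon^2$ samples to reach error $\epsilon$. Kumar, Liang and Ma~\cite{klm} combined the two, and their Theorem~4.1 shows that the combination replaces the product of $B$ and $1/\epsilon^2$ by a sum, up to logarithms.

Their proof controls the bins one at a time. It shows that every bin has probability about $1/B$, then that every bin receives its share of the data, and then that every bin average is accurate.

\emph{We show that none of these three facts is needed.} Calibration error weights a bin by its probability $p$, while the variance of the bin average scales as $1/p$. In expectation the two factors cancel, however unbalanced the bins are (Proposition~\ref{prop:bin}). The way the bins are chosen matters only for keeping them nonempty, and that follows from symmetry.

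\emph{We also analyze the parametric fit from first principles.} The original proof obtains its rate from an asymptotic normality theorem~\cite[Theorem~5.23]{vdv}, which rests on empirical process theory. We prove the rate directly, so that Markov's inequality is the only tail bound used in the whole paper. The table summarizes the changes.

\begin{center}
\small
\begin{tabular}{lll}
\toprule
Task & Proof in~\cite{klm} & Proof here\\
\midrule
Bin probabilities & Cover by $10B$ intervals, Bernstein & Not needed\\
Bin counts & Multiplicative Chernoff in each bin & Only nonemptiness, by counting runs\\
Bin averages & Sub-Gaussian tail in each bin & One expectation\\
Bins with equal outputs & Separate merging argument & No separate case\\
Parametric fit & Asymptotic normality, cited & Dyadic rounding, proved in full\\
\bottomrule
\end{tabular}
\end{center}

\section{Setup and background}

\subsection{Binary classification}

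Let $Y\in\{0,1\}$ be a label and $Z\in[0,1]$ the confidence of a trained model that $Y=1$. We write $\|\cdot\|$ for the $L^2$ norm over a fresh draw of $(Z,Y)$, with all data held fixed, and $|\cdot|$ for the Euclidean norm. All maps are Borel measurable.

\begin{definition}[Calibration error]
For $g:[0,1]\to[0,1]$, let
\[
\ce(g)=\big\|\,g(Z)-\E[Y\mid g(Z)]\,\big\|=\big\|\,\E[g(Z)-Y\mid g(Z)]\,\big\|.
\]
\end{definition}

\subsection{Recalibration}

A recalibration method uses independent copies $(z_i,y_i)$ of $(Z,Y)$ to find a map with small calibration error. A \emph{binning scheme} $\bins$ is a partition of $[0,1]$ into intervals $I_1,\dots,I_B$.

\begin{definition}[Empirically binned function]\label{def:bin}
Given $g$, $\bins$ and a sample $z_1,\dots,z_m$, let $\hat\mu_j$ be the average of those values $g(z_i)$ that lie in $I_j$. If there are none, call the bin \emph{empty} and let $\hat\mu_j$ be its midpoint. Set $\tilde g_\bins(z)=\hat\mu_j$ when $g(z)\in I_j$.
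\end{definition}

\section{Do the bins need to be balanced?}\label{sec:balanced}

For calibration they do not. The following bound, proved in Appendix~\ref{app:balanced}, involves neither the number of bins nor their probabilities.

\begin{proposition}[Cost of binning]\label{prop:bin}
Fix any $g:[0,1]\to[0,1]$, any binning scheme $\bins$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over $m$ independent samples,
\[
\ce(\tilde g_\bins)\le \ce(g)+\frac{1}{\sqrt{\delta m}}.
\]
\end{proposition}

Intuitively, a bin of width $w$ and probability $p$ receives about $mp$ values, so its average has squared error at most about $w^2/(mp)$. After weighting by $p$ it contributes $w^2/m$. As observed in~\cite{klm}, the squared widths sum to at most $1$.

\section{The scaling-binning calibrator}\label{sec:cal}

\subsection{Algorithm}

The method of~\cite{klm} takes a family $\G$ of maps $[0,1]\to[0,1]$ and divides $n$ samples into parts $T_1,T_2,T_3$. We give each part $m=\lfloor n/3\rfloor$ points.\footnote{Other fixed proportions affect only constants. In the proof of Lemma~\ref{lem:empty}, $2^{-k}$ becomes $(|T_2|/(|T_2|+|T_3|))^k$.}

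\medskip\noindent
\textbf{Step 1 (Fit):} Let $g\in\G$ minimize the squared loss on $T_1$.

\smallskip\noindent
\textbf{Step 2 (Choose bins):} Choose $\bins$ to divide the values of $g$ on $T_2$ evenly. We use only that each bin contains at least $\lfloor m/B\rfloor$ of them.

\smallskip\noindent
\textbf{Step 3 (Average):} Output the function $\hat g_\bins$ that replaces $g$, in each bin, by its average over the points of $T_3$ in that bin.

\medskip
No output is specified in~\cite{klm} for an empty bin, so we allow any value in $[0,1]$. Thus $\hat g_\bins=\tilde g_\bins$ if no bin is empty, or if empty bins output their midpoints.

\subsection{Analysis}

We keep the conditions of~\cite{klm} on $\G$: finitely many parameters, injectivity, consistency, Lipschitz dependence on the parameters, and twice differentiability. Appendix~\ref{app:cal} states exactly what we use.

\begin{theorem}[Calibration bound]\label{thm:main}
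Under these conditions, for each $\delta\in(0,1)$ there is a constant $c$ with the following property. For all $B\ge1$, $\epsilon>0$ and $n\ge c\,(B\log B+1/\epsilon^2)$, with probability at least $1-\delta$,
\[
\ce(\hat g_\bins)^2\le 2\min_{g'\in\G}\ce(g')^2+\epsilon^2 .
\]
If empty bins output their midpoints, then $n\ge c/\epsilon^2$ suffices, and Step~2 may use any binning scheme chosen from $T_1$ and $T_2$.
\end{theorem}

This contains Theorem~4.1 of~\cite{klm}, which has the same conclusion for $n\ge c\,(B\log B+\log B/\epsilon^2)$. (There $B\ge2$ is implicit, since the condition is vacuous at $B=1$.) In both statements $c$ depends on $\delta$, $\G$ and the distribution, but not on $B$ or $\epsilon$.

The proof is in Appendix~\ref{app:cal}, and its outline is as follows. Step~1 has excess squared calibration error $O(1/m)$, because for injective maps this excess equals the excess squared loss (Lemma~\ref{lem:fit}). Step~3 adds $O(1/\sqrt m)$ to the calibration error by Proposition~\ref{prop:bin}. All that we ask of Step~2 is the next lemma.

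\begin{lemma}[No empty bins]\label{lem:empty}
If $m\ge B\,(1+2\log_2(4B/\delta))$, then with probability at least $1-\delta$ every bin chosen in Step~2 contains a value of $g$ on $T_3$.
\end{lemma}

The reason is that an empty bin produces a long run of $T_2$ points when we sort $T_2$ and $T_3$ together, and a random ordering rarely has one.

\section{Related work}

The closest work is~\cite{klm}, whose proof is the only earlier one we know. We retain three of its ideas. The first is that the squared bin widths sum to at most one. The second is that exact binning cannot increase calibration error (see also~\cite{vaicenavicius}). The third is that the decomposition of the squared loss~\cite{murphy} converts excess loss into excess calibration error for injective maps.

Later analyses of histogram binning~\cite{gpr,sun} reuse the balanced-bins lemma of~\cite{klm}. Gupta and Ramdas~\cite{gr} avoid it through a Markov property of order statistics, and obtain bounds both in probability and in expectation. Their results concern averages of labels, with squared error of order $B/n$.

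Our tools are classical. The binomial calculation behind Proposition~\ref{prop:bin} is standard for partitioning regression estimates~\cite[Lemma~4.1]{gkkw}. Lemma~\ref{lem:empty} is the double-sampling argument for $\epsilon$-nets~\cite{hw}, specialized to intervals. The parameter rate in Lemma~\ref{lem:fit} is known~\cite[Corollary~5.53]{vdv}. We derive it by truncation and Kolmogorov's dyadic chaining, with one weighted union bound in place of bracketing and peeling.

\section{Conclusion}

We have shown two things: 1.~The scaling-binning bound has a short, self-contained proof that never estimates the probability of a bin; and 2.~The factor $\log B$ on $1/\epsilon^2$ is unnecessary, as is the term $B\log B$ if empty bins output their midpoints. Balanced bins remain useful for the separate results of~\cite{klm} on estimating calibration error and on mean-squared error, which we do not revisit. Two questions raised there are also outside the scope of our proof:
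\begin{enumerate}
\item \textbf{Explicit constants}: How does $c$ depend on $\delta$ and the dimension? Consistency is assumed without a rate, so $c$ is not explicit in either proof. Our binning step contributes $1/\delta$ to it, where that of~\cite{klm} contributes a factor $\log(B/\delta)$.
\item \textbf{Reusing data}: Is there an equally short argument when all three steps share one sample?
\end{enumerate}

\begin{thebibliography}{11}
\small
\bibitem{platt} J.~Platt. Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods. In \emph{Advances in Large Margin Classifiers}, 1999.
\bibitem{zadrozny} B.~Zadrozny and C.~Elkan. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. In \emph{ICML}, 2001.
\bibitem{klm} A.~Kumar, P.~Liang, and T.~Ma. Verified uncertainty calibration. In \emph{NeurIPS}, 2019. arXiv:1909.10155.
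\bibitem{vdv} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{vaicenavicius} J.~Vaicenavicius, D.~Widmann, C.~Andersson, F.~Lindsten, J.~Roll, and T.~B. Sch\"on. Evaluating model calibration in classification. In \emph{AISTATS}, 2019.
\bibitem{murphy} A.~H. Murphy. A new vector partition of the probability score. \emph{Journal of Applied Meteorology}, 12:595--600, 1973.
\bibitem{gpr} C.~Gupta, A.~Podkopaev, and A.~Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. In \emph{NeurIPS}, 2020. arXiv:2006.10564.
\bibitem{sun} Z.~Sun, D.~Song, and A.~Hero. Minimum-risk recalibration of classifiers. In \emph{NeurIPS}, 2023. arXiv:2305.10886.
\bibitem{gr} C.~Gupta and A.~Ramdas. Distribution-free calibration guarantees for histogram binning without sample splitting. In \emph{ICML}, 2021. arXiv:2105.04656.
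\bibitem{gkkw} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{hw} D.~Haussler and E.~Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2:127--151, 1987.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:balanced}}\label{app:balanced}

\begin{proof}[Proof of Proposition~\ref{prop:bin}]
Let $V=g(Z)$ and let $J$ be the index of the bin containing $V$, so that $\tilde g_\bins(Z)=\hat\mu_J$. Let $w_j$ be the width of $I_j$, $p_j=\prob(J=j)$ and $\mu_j=\E[V\mid J=j]$, ignoring bins with $p_j=0$. Put $D=\|\hat\mu_J-\mu_J\|$.

With the sample fixed, $\hat\mu_J$ is a function of $J$, and $J$ is a function of $V$. Conditional expectation contracts the $L^2$ norm, so
\[
\ce(\tilde g_\bins)\le\big\|\E[\hat\mu_J-Y\mid J]\big\|
\le D+\big\|\E[V-Y\mid J]\big\|\le D+\ce(g).
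\]

Now average over the sample. Let $N_j\sim\mathrm{Binomial}(m,p_j)$ count the values in $I_j$. Given $N_j=k\ge1$, the number $\hat\mu_j$ is an average of $k$ independent variables with mean $\mu_j$ and variance at most $w_j^2/4$. If $N_j=0$, then $|\hat\mu_j-\mu_j|\le w_j/2$. In both cases $\E[(\hat\mu_j-\mu_j)^2\mid N_j]\le w_j^2/(N_j+1)$. Moreover,
\[
\E\frac1{N_j+1}=\int_0^1\E\, t^{N_j}\,dt=\int_0^1(1-p_j+p_jt)^m\,dt\le\frac1{mp_j}.
\]
Since the widths sum to $1$,
\[
\E D^2=\sum_j p_j\,\E(\hat\mu_j-\mu_j)^2\le\frac1m\sum_j w_j^2\le\frac1m .
\]
By Markov's inequality, $D^2\le1/(\delta m)$ with probability at least $1-\delta$.
\end{proof}

\section{Proofs for Section~\ref{sec:cal}}\label{app:cal}

Write $\ell_\theta(z,y)=(y-g_\theta(z))^2$. Let $L(\theta)$ be its expectation, $\hat L(\theta)$ its average over $T_1$, and $\hat\theta$ the minimizer of $\hat L$ selected in Step~1. We assume:
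\begin{enumerate}
\item (Finite parameters) $\G=\{g_\theta:\theta\in A\}$ for an open set $A\subseteq\mathbb R^d$.
\item (Injectivity) Every $g_\theta$ is injective.
\item (Consistency) As $m\to\infty$, $\hat\theta$ converges in probability to a minimizer $\theta^*\in A$ of $L$.
\item (Regularity) $L$ has a second-order Taylor expansion at $\theta^*$ with nonsingular symmetric Hessian. For $\theta,\theta'$ in a neighborhood of $\theta^*$, we have $|\ell_\theta-\ell_{\theta'}|\le K|\theta-\theta'|$, where $K=K(z,y)$ satisfies $\E K^2<\infty$.
\end{enumerate}
All four are assumed in~\cite{klm}, the last as part of the hypotheses of~\cite[Theorem~5.23]{vdv}. If $g_\theta(z)$ is $K_0$-Lipschitz in $\theta$, one can take $K=2K_0$.

\subsection{Calibration bound (Proof of Theorem~\ref{thm:main})}

\textbf{Step 3} is covered by Proposition~\ref{prop:bin}.

\medskip\noindent
\textbf{Step 2}: We compare $T_2$ with $T_3$ directly.

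\begin{proof}[Proof of Lemma~\ref{lem:empty}]
Condition on $T_1$, and let $k=\lfloor m/B\rfloor\ge2\log_2(4B/\delta)$. Sort the $2m$ values of $g$ on $T_2$ and $T_3$, breaking ties at random. The values are i.i.d., so the positions occupied by $T_2$ form a uniformly random $m$-element subset. Bins are intervals, so an empty bin yields $k$ consecutive positions that all belong to $T_2$. For a given block of $k$ positions this has probability $\prod_{i=0}^{k-1}\frac{m-i}{2m-i}\le2^{-k}$. There are at most $2m\le2B(k+1)\le4B\,2^{k/2}$ blocks, so the total probability is at most $4B\,2^{-k/2}\le\delta$.
\end{proof}

\noindent
\textbf{Step 1}: At distance $r/\sqrt m$ from $\theta^*$ the population loss has risen by order $r^2/m$. We show that sampling noise can offset only order $r^{3/2}/m$ of this, which keeps $r$ bounded at the empirical minimizer.

\begin{lemma}[Cost of fitting]\label{lem:fit}
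For each $\delta\in(0,1)$ there are constants $C$ and $m_0$ such that for $m\ge m_0$, with probability at least $1-\delta$, we have $\ce(g_{\hat\theta})^2\le\min_{g'\in\G}\ce(g')^2+C/m$.
\end{lemma}

\begin{proof}
\textbf{Reducing to the parameters:} By injectivity, conditioning on $g_\theta(Z)$ is the same as conditioning on $Z$. Hence $L(\theta)=\ce(g_\theta)^2+\|Y-\E[Y\mid Z]\|^2$, and the excess we must bound is $L(\hat\theta)-L(\theta^*)$. At the minimizer $\theta^*$ the gradient vanishes and the nonsingular Hessian is positive definite. So there are $\lambda,\Lambda>0$ and a ball $U\subseteq A$ centered at $\theta^*$ on which the Lipschitz bound holds and
\[
\lambda|\theta-\theta^*|^2\le L(\theta)-L(\theta^*)\le\Lambda|\theta-\theta^*|^2 .
\]
Let $\hat h=\sqrt m(\hat\theta-\theta^*)$. It suffices to find $R$ such that $\prob(|\hat h|>R)\le\delta$ for all large $m$, and to take $C=\Lambda R^2$.\footnote{A reader content to quote asymptotic normality of $\hat\theta$, as~\cite{klm} does, can stop here. The rest of this proof replaces that citation.}

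On the ball $H=\sqrt m\,(U-\theta^*)$ define the continuous function $W(h)=m\,(L-\hat L)(\theta^*+h/\sqrt m)$. Since $\hat L(\hat\theta)\le\hat L(\theta^*)$,
\begin{equation}\label{eq:basic}
\lambda|\hat h|^2\le W(\hat h)-W(0)\qquad\text{whenever }\hat\theta\in U.
\end{equation}

\textbf{One increment:} Let $F=K+\E K$, and let $\Omega$ be the event that $F\le\sqrt m$ at every point of $T_1$. Then $\prob(\Omega^c)\le m\,\prob(F^2>m)\le\E[F^2\mathbf 1_{F^2>m}]\to0$. For distinct $u,v\in H$, the Lipschitz bound lets us write
\[
\frac{W(u)-W(v)}{|u-v|}=\frac1{\sqrt m}\sum_{i=1}^m\xi(z_i,y_i),
\qquad\text{with }\E\xi=0\text{ and }|\xi|\le F.
\]
The polynomial $1+x+x^2$ is positive everywhere and is at least $e^x$ on $[-1,1]$. Therefore $\E[e^{\xi/\sqrt m}\mathbf 1_{F\le\sqrt m}]\le1+\E F^2/m$. By independence and Markov's inequality, for every $s$,
\begin{equation}\label{eq:inc}
\prob\big(\Omega\text{ and }W(u)-W(v)>s|u-v|\big)\le e^{\E F^2-s}.
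\end{equation}
This holds trivially for $u=v$ as well.

\textbf{Rounding:} For $k\ge0$, let $[h]_k$ round each coordinate of $h$ toward zero to a multiple of $2^{-k}$, and set $[h]_{-1}=0$. Rounding does not increase norms, so it preserves $H$. Also $[[h]_k]_{k-1}=[h]_{k-1}$. Apply~\eqref{eq:inc} for every $k\ge0$ and every $u=2^{-k}a\in H$ with $a\in\mathbb Z^d$, taking
\[
v=[u]_{k-1},\qquad s=t+k+\sqrt{|a|}.
\]
The probabilities sum to at most $e^{\E F^2-t}\sum_{k\ge0}e^{-k}\sum_{a\in\mathbb Z^d}e^{-\sqrt{|a|}}$. Both series converge, so we can fix $t>0$, independent of $m$, that makes this at most $\delta/2$. For large $m$ we also have $\prob(\Omega^c)+\prob(\hat\theta\notin U)\le\delta/2$. Thus, with probability at least $1-\delta$, we have $\hat\theta\in U$ and $W(u)-W(v)\le s|u-v|$ for all these choices of $u,v,s$.

On this event, suppose that $r=|\hat h|\ge1$. The step from $[\hat h]_{k-1}$ to $[\hat h]_k$ has length at most $r\sqrt d\,2^{-k}$. It has $|a|\le2^kr$, so $s\le(t+k+2^{k/2})\sqrt r$. Since $[\hat h]_k\to\hat h$, telescoping in~\eqref{eq:basic} gives
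\[
\lambda r^2\le\sum_{k\ge0}\Big(W([\hat h]_k)-W([\hat h]_{k-1})\Big)
\le r^{3/2}\sqrt d\,\sum_{k\ge0}2^{-k}\big(t+k+2^{k/2}\big)
\le r^{3/2}\sqrt d\,(2t+6).
\]
So $R=\max\{1,\,d(2t+6)^2/\lambda^2\}$ has the required property.
\end{proof}

It remains to combine the three steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Calibration error is at most $1$, so we may assume $\epsilon<1$. Then $n\ge c/\epsilon^2\ge c$, and for large $c$ we have $m\ge n/4\ge m_0$. Apply Lemma~\ref{lem:fit}, and then Proposition~\ref{prop:bin} conditionally on $T_1$ and $T_2$, each with $\delta/3$ in place of $\delta$. With probability at least $1-2\delta/3$,
\[
\ce(\tilde g_\bins)^2\le2\,\ce(g)^2+\frac6{\delta m}
\le2\min_{g'\in\G}\ce(g')^2+\frac{2C+6/\delta}{m}.
\]
The last term is at most $\epsilon^2$ once $c\ge4(2C+6/\delta)$. This proves the claim for the midpoint rule, with no condition on the bins.

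For the general claim we have $m\ge\frac c4(B\log B+1)$. Since $B\log B+1\ge\max\{B,B\log B\}$, a large $c$ also ensures $m\ge B\,(1+2\log_2(12B/\delta))$ for every $B$. By Lemma~\ref{lem:empty}, with probability at least $1-\delta/3$ no bin is empty, in which case $\hat g_\bins=\tilde g_\bins$. A union bound completes the proof.
\end{proof}

\end{document}
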